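# ON THE LIMITS OF REGULARIZATION FOR CHOLESKY FACTORIZATION OF NONCONVEX KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex KKT matrix of order $N$ becomes quasidefinite after a regularization of relative size $\epsilon\le1$. By the analysis of Gill, Saunders, and Shinnerl, its exact $LDL^T$ factors then have growth $O(N/\epsilon)$ in *every* ordering. It is shown here that one direction of negative curvature can destroy this guarantee, even if the matrix is well conditioned, has the correct inertia, and receives the best possible real symmetric regularization.

For regularizations that preserve the sparsity pattern, band matrices are constructed for which every small perturbation either makes the Hessian positive definite or leaves an ordering with exponential growth. The base of the worst-case exponential tends to 2 as $\epsilon\to0$. A scalar shift matches this base.

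For unrestricted regularizations, no bound polynomial in $N$ and $1/\epsilon$ is possible. For each fixed $r$ and all sufficiently small $\epsilon$, there is a matrix of order at most $(2\log_2(1/\epsilon))^r$ for which every regularization of relative size $\epsilon$ leaves an ordering with growth at least $\epsilon^{-1-r/5}$. In both constructions the unfavorable ordering depends on the regularization.

**Key words.** indefinite systems, symmetric quasidefinite (sqd) systems, strong factorizability, regularization, growth factor, static pivoting, nonconvex optimization

**AMS subject classifications.** 65F05, 65F50, 65K05, 90C26

## 1. Introduction.

By a *KKT matrix* we mean a real symmetric matrix of order $N$ with the structure

$$K=\begin{pmatrix}H&A^T\\A&-G\end{pmatrix},\tag{1.1}$$

where $G$ is positive semidefinite. It is *convex* if $H$ is also positive semidefinite, and *symmetric quasidefinite* (sqd) if $H$ and $G$ are positive definite. Vanderbei [Van95] proved that an sqd matrix has a Cholesky factorization

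$$PKP^T=LDL^T\tag{1.2}$$

for each permutation $P$, with $L$ unit lower triangular and $D$ diagonal. Gill, Saunders, and Shinnerl [GSS96] bounded the size of the factors independently of $P$. Their bound implies that a convex KKT matrix is within relative distance $\epsilon\le1$ of a matrix whose growth is $O(N/\epsilon)$ in all orderings at once. The regularization and the ordering can therefore be selected without reference to each other.

Factorizations of the form (1.2) are now applied to nonconvex problems as well. Montoison et al. [MPS25], for example, increase a diagonal regularization until the factorization succeeds with the correct inertia, and they point out that zero pivots may occur when the matrix is not sqd. Exact zeros are removed by almost any perturbation, however, so they do not show that convexity is essential to the result of [GSS96]. In this paper we ask whether some other regularization, chosen with complete knowledge of $K$, could give a comparable bound for nonconvex systems.

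To see the difficulty, consider

$$H=\begin{pmatrix}c&g^T\\g&I\end{pmatrix},\qquad 0\le c\le1,\qquad g_j^2=2^{-j}\quad(j=1,\dots,s).\tag{1.3}$$

If a subset $S$ of the last $s$ variables is eliminated first, the pivot on the leading variable is $c-\sum_{j\in S}2^{-j}$. For some $S$ this is at most $2^{-s}$ in magnitude. But suppose we set $g_j=0$ for $j>p$ and move $c$ to the nearest odd multiple of $2^{-p-1}$. The change has norm $O(2^{-p/2})$, and all these pivots now have magnitude at least $2^{-p-1}$, whatever the value of $s$. A lower bound requires small pivots that survive *every* such repair.

We give two constructions. Each has a single constraint, a Hessian with one negative eigenvalue, and a condition number bounded by an absolute constant. The first (§3) forces exponential growth under every small regularization that preserves the sparsity pattern and does not make the Hessian positive definite. The second (§4) forces superpolynomial growth under all small symmetric regularizations, including dense ones. Upper bounds in §5 show that the first construction has the right exponential rate as $\epsilon\to0$, and nearly the right dependence on the largest column count of $L$.

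The closest earlier work known to us, apart from [GSS96], is that of Sankar, Spielman, and Teng [SST06]. They show that random perturbations give polynomial growth for elimination in *one prescribed* ordering, and that for symmetric matrices the perturbation may preserve off-diagonal zeros. They also give an unsymmetric example for which zero-preserving perturbations fail. Our results show that the polynomial bound cannot be made uniform over the orderings of a symmetric matrix. We know of no previous lower bound of this kind beyond the elementary rate $1/\epsilon$ noted in §2.

**1.1. Notation.** Unmarked norms are 2-norms, and $\kappa_2(K)\equiv\|K\|\|K^{-1}\|$. Matrices are real unless we say otherwise, and all factors are exact.

- The *growth* of (1.2) is $\rho(K,P)\equiv\|\,|L|\,|D|\,|L^T|\,\|/\|K\|$. We set $\rho(K,P)=\infty$ if a leading principal submatrix of $PKP^T$ is singular, and write $\rho(K)\equiv\max_P\rho(K,P)$.
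- $M_{SS}$ is the principal submatrix of $M$ on an index set $S$, and $M/S$ is its Schur complement in $M$. Indices keep their labels in $M/S$.
- A symmetric $E$ *preserves the pattern* of $K$ if $E_{ij}=0$ whenever $i\ne j$ and $K_{ij}=0$. Every diagonal $E$ qualifies.
- The *width* of an ordering is the maximum, over vertices $j$ of the graph of $K$, of the number of later vertices joined to $j$ by a path whose interior vertices precede $j$. This is the largest number of structural nonzeros below the diagonal in a column of $L$ [RTL76].

## 2. The convex case and its nearest neighbors.

The following bound is obtained in [GSS96] from the analysis of unsymmetric positive-definite systems by Golub and Van Loan [GV79]. Related results appear in [Mat92] and [GIK00].

THEOREM 2.1 (see [GSS96, §§2–4]). *If $K$ is sqd, then $\rho(K)\le N(1+\omega(K))$, where*

$$\omega(K)\equiv\max\{\|A^TG^{-1}A\|,\|AH^{-1}A^T\|\}/\|K\|.$$

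For a nonzero convex $K$, take $E=\epsilon\|K\|\operatorname{diag}(I,-I)$. Since $\|A\|$ is bounded by both $\|K\|$ and $\|K+E\|$, we have $\omega(K+E)\le1/\epsilon$.

RESULT 2.1. *If $K\neq0$ is a convex KKT matrix and $\epsilon>0$, there is a diagonal $E$ with $\|E\|=\epsilon\|K\|$ and $\rho(K+E)\le N(1+1/\epsilon)$.*

The rate $1/\epsilon$ is attained by the $2\times2$ matrix with $H=G=0$ and $A=1$, whose first pivot has magnitude at most $\epsilon$ after any such perturbation.

Our nonconvex examples all have the form

$$K(H)\equiv\begin{pmatrix}H&e_1\\e_1^T&0\end{pmatrix}.\tag{2.1}$$

We call index 1 the *root*; index $N$ belongs to the constraint. We say that $K(H)$ is *almost convex* if $H$ has a negative eigenvalue but becomes positive definite when the root is deleted. Then $H$ has exactly one negative eigenvalue, the second-order sufficient condition holds, and $K(H)$ has inertia $(N-1,1,0)$, just as an sqd matrix with one constraint does.

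Large growth will always come from a small pivot at the root.

LEMMA 2.2. *Let $\tilde K$ be symmetric, let $S\subseteq\{2,\dots,N-1\}$ with $\tilde K_{SS}$ positive definite, and put $Z=\tilde K/S$. If $P$ places $S$ first and the root next, then*

$$\rho(\tilde K,P)\ge\frac{Z_{N1}^2}{|Z_{11}|\,\|\tilde K\|},$$

*where the right-hand side is read as $\infty$ if $Z_{11}=0$.*

*Proof.* We may assume that the growth is finite. The root pivot is $Z_{11}$ and its multiplier in the constraint row is $Z_{N1}/Z_{11}$. Hence the diagonal entry of $|L||D||L^T|$ in that row is at least $Z_{N1}^2/|Z_{11}|$. ∎

## 3. Regularizations that preserve the pattern.

The repair of (1.3) succeeds because the small scales are stored in small entries. We shall generate them instead by repeated contraction along a path, with enough overlap between successive scales to absorb any small perturbation.

The graph is a caterpillar, that is, a path with leaves attached. Shearer [She89] used the pivot recurrence on caterpillars to find limit points of spectral radii of graphs. The tolerance of overlapping expansions to errors is familiar from analog-to-digital conversion [DDGV06]. Here a single matrix must supply all the expansions through its orderings, after its entries have been perturbed.

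**3.1. The matrices.** Choose integers $q\ge2$, $k\ge1$, and $\ell\ge1$ with $Q\equiv q^k\ge4$, and set

$$h=\frac1{16qQ},\qquad\lambda=\frac7{4Q},\qquad0<\mu\le h.$$

Take a path with vertices $1,\dots,\ell$, and regard $i+1$ as a child of $i$ with weight $\lambda$. Give each path vertex $(q-1)k$ further children, its *leaves*, with weights

$$aq^jh\qquad(1\le a<q,\ \ 0\le j<k).$$

The leaves of one vertex have total weight $V=hq(Q-1)/2<1/32$.

Let $F_{uv}$ be the square root of the weight of $v$ if $v$ is a child of $u$, and zero otherwise. Define

$$B=(I+F)(I+F)^T,\qquad H=B-(1+\mu)e_1e_1^T,\qquad K=K(H).\tag{3.1}$$

The rows of $F$ have disjoint supports, so $FF^T$ is diagonal and the off-diagonal part of $B$ is $F+F^T$. The diagonal of $B$ is 1 at a leaf, $1+V+\lambda$ at a path vertex $i<\ell$, and $1+V$ at $\ell$. Thus $K$ has order

$$N=\ell\big((q-1)k+1\big)+1.$$

Its graph is a tree, and it can be ordered to have semibandwidth at most $(q-1)k+1$.

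LEMMA 3.1. *The matrix $K$ in* (3.1) *is almost convex, with $\|K\|\le4$ and $\kappa_2(K)<100$.*

*Proof.* Since $\|F\|^2\le V+\lambda<1/2$, the eigenvalues of $B$ lie in $(1/12,3)$. Hence $\|H\|\le3$, $\|K\|\le4$, and $H$ is positive definite once the root is deleted. Eliminating the leaves of $H$ and then $\ell,\dots,1$ gives pivots equal to 1, except for a final pivot $-\mu$. So $K$ is almost convex.

Write $H=\begin{pmatrix}c&g^T\\g&B_0\end{pmatrix}$, where $|c|\le1$, $\|g\|^2\le1/2$, and $\|B_0^{-1}\|\le12$. The solution of $K(d_1,d',d_N)=(b_1,b',b_N)$ is

$$d_1=b_N,\qquad d'=B_0^{-1}(b'-gb_N),\qquad d_N=b_1-cb_N-g^Td'.$$

For $\|b\|=1$ we get $|d_1|\le1$, $\|d'\|\le12\sqrt2$, and $|d_N|\le14$. Thus $\|K^{-1}\|<23$. ∎

**3.2. A dichotomy.** Near these matrices, a pattern-preserving regularization can avoid exponential growth only by making the Hessian positive definite.

THEOREM 3.2. *Let $K$ be given by* (3.1). *Suppose that $E$ preserves the pattern of $K$ and $\|E\|\le h/64$, and let $\tilde H$ be the leading block of $K+E$ of order $N-1$. Then either*

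(i) *$\tilde H$ is positive definite; or*

(ii) *some ordering $P$ of width at most $k\ell+1$ has $\rho(K+E,P)\ge(Q/2)^\ell$.*

*If $\mu=h$, then* (i) *cannot occur.*

*Proof.* Put $\nu=h/64$ and $\tilde B=\tilde H+(1+\mu)e_1e_1^T$. Then $\|\tilde B-B\|\le\nu$, so $\tilde B$ is positive definite.

*The orderings.* For each path vertex $i$, choose $t_i\in\{0,\dots,Q-1\}$ and write $t_i=\sum_ja_jq^j$ in base $q$. For each nonzero digit $a_j$, *postpone* the leaf of $i$ with weight $a_jq^jh$. At most $k$ leaves of $i$ are postponed, and their total weight is $t_ih$.

Eliminate all other leaves first, then the path vertices $\ell,\dots,1$, and finally the postponed leaves and the constraint. A leaf in the first group reaches only its parent. A path vertex reaches only postponed leaves and one other later vertex, and the last group has at most $k\ell+1$ members. The width is therefore at most $k\ell+1$.

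*The recurrence.* Let $c_i(t_i)$ be the diagonal entry of $\tilde B$ at $i$ after the first group has been eliminated. Schur complements are monotone in the positive semidefinite order, so $c_i(t)$ lies between the two numbers

$$B_{ii}\pm\nu-\frac{V-th}{1\pm\nu}.$$

It follows that

$$|c_i(t)-(1+\lambda+th)|\le h/32\quad(i<\ell),\qquad|c_\ell(t)-(1+th)|\le h/32.\tag{3.2}$$

In particular,

$$0<c_i(t+1)-c_i(t)\le\tfrac{17}{16}h,\qquad c_i(Q-1)-c_i(0)\ge\big(Q-\tfrac{17}{16}\big)h\ge\tfrac{47}{64}Qh.\tag{3.3}$$

Put $\lambda_i=\tilde B_{i,i+1}^2$. Then $|\lambda_i-\lambda|\le2\sqrt\lambda\,\nu+\nu^2\le h/32$, and so $1.74/Q\le\lambda_i\le1.76/Q$. The pivots of $\tilde B$ along the path are

$$x_\ell=c_\ell(t_\ell),\qquad x_i=c_i(t_i)-\lambda_i/x_{i+1},\tag{3.4}$$

and the root pivot of $K+E$ is $x_1-1-\mu$.

By (3.2),

$$x_i-1=t_ih+\frac{\lambda_i}{x_{i+1}}(x_{i+1}-1)+\xi_i,\qquad|\xi_i|\le h/16,$$

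with the middle term absent when $i=\ell$. Since $0<\lambda_i/x<1/2$ for $x\ge0.99$, downward induction gives

$$t_ih-h/8\le x_i-1\le2Qh,\qquad\text{and hence}\qquad0.99\le x_i\le17/16.\tag{3.5}$$

When every $t_i$ is zero, the same induction gives $|x_i-1|\le h/8$. In that case no leaf is postponed, and $x_1-1-\mu$ is the last pivot of $\tilde H$. It is positive precisely when (i) holds, and it is negative if $\mu=h$. This proves the final assertion.

*The gaps.* Let $X_i$ be the set of values of $x_i$ over all choices of $t_i,\dots,t_\ell$. For a finite set $X$, let $\operatorname{gap}(X)$ be the largest distance between consecutive elements. By (3.3), $\operatorname{gap}(X_\ell)\le17h/16$, and every $X_i$ has diameter at least $47Qh/64$.

On $[0.99,17/16]$, the map $x\mapsto-\lambda_i/x$ has slope between $1.5/Q$ and $2/Q$. The image $Y$ of $X_{i+1}$ thus satisfies

$$\operatorname{diam}Y\ge1.5\cdot\tfrac{47}{64}h>\tfrac{17}{16}h,\qquad\operatorname{gap}(Y)\le(2/Q)\operatorname{gap}(X_{i+1}).$$

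By (3.4), $X_i$ is the union of the translates $c_i(t)+Y$. By (3.3), the convex hulls of consecutive translates overlap, so these hulls cover the convex hull of $X_i$. An open interval between consecutive elements of $X_i$ therefore lies between consecutive elements of some translate. Hence $\operatorname{gap}(X_i)\le\operatorname{gap}(Y)$, and

$$\operatorname{gap}(X_1)\le\tfrac{17}{16}h\,(2/Q)^{\ell-1}.\tag{3.6}$$

*The small pivot.* Suppose (i) fails. The root pivot is then nonpositive when all $t_i=0$, and by (3.5) it is positive when $t_1=Q-1$. Some choice of the $t_i$ therefore gives a root pivot in $(0,\operatorname{gap}(X_1)]$.

The constraint is adjacent only to the root, so the entry joining them is unchanged by the earlier eliminations and is at least $1-\nu$. Lemma 2.2 and (3.6) give

$$\rho(K+E,P)\ge\frac{(1-\nu)^2}{4+\nu}\cdot\frac{16}{17h}\,(Q/2)^{\ell-1}\ge\frac{(Q/2)^{\ell-1}}{5h}\ge(Q/2)^\ell.\qquad∎$$

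**3.3. An example.** Take $q=k=2$, $\ell=54$, and $\mu=h=1/128$. Then $K$ has order 163, semibandwidth 3, and condition number below 100. Every pattern-preserving $E$ with $\|E\|\le10^{-4}$ leaves an ordering with growth above $10^{16}$. Since $\|K^{-1}\|<23$, all these matrices $K+E$ have the correct inertia, so an exact inertia test would not call for more regularization.

Now take $\mu<h/64$ and the customary regularization $E=\operatorname{diag}(\gamma^2I,-\delta^2)$, with $0<\gamma^2,\delta^2\le h/64$. Alternative (i) says that $K+E$ is sqd, and it holds when $\gamma^2>\mu$. Alternative (ii) holds for every $\gamma$ at which $K+E$ is not sqd. Thus the exponential lower bound persists right up to the boundary of the class treated in [GSS96].

The postponed leaves may also be deleted, as happens when variables are fixed at their bounds. The same small pivot then arises in a fixed ordering without fill: leaves, path, constraint. In this reading it is the active set that depends on $E$.

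## 4. Unrestricted regularizations.

A dense perturbation can couple the root directly to the far end of the path, and the proof of Theorem 3.2 no longer applies. Our second construction uses the ordering to *cancel* the perturbation in the root row. Extra variables are added, and the subset eliminated first is chosen to remove most of the error in that row. This exposes a smaller copy of the same construction, with its root row scaled down.

THEOREM 4.1. *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $r$ be an integer with $1\le r\le\frac12\epsilon^{-1/2}$. Then there is an almost convex KKT matrix $K$ of order at most $(2\log_2(1/\epsilon))^r$, with $\kappa_2(K)\le2$, such that*

$$\rho(K+E)\ge\epsilon^{-1-r/5}\tag{4.1}$$

*for every symmetric $E$ with $\|E\|\le\epsilon\|K\|$. Such matrices also exist in every larger order.*

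**4.1. A theorem of Kashin.** To cancel an error without losing a power of the dimension, we expand it with uniformly small coefficients. The use of such expansions for quantization is developed in [LV10].

THEOREM 4.2 (see [Kas77], [LV10]). *There is an absolute constant $C_0\ge1$ such that, for every $s\ge1$, some $U\in\mathbb R^{s\times2s}$ with $UU^T=I$ has the following property. Every $y\in\mathbb R^s$ can be written as $y=U\alpha$ with $\|\alpha\|_\infty\le C_0\|y\|/\sqrt{2s}$.*

**4.2. One level of cancellation.** Partition symmetric matrices according to the root, and measure perturbations blockwise:

$$M=\begin{pmatrix}c&g^T\\g&B\end{pmatrix},\qquad\operatorname{dist}(\tilde M,M)\equiv\max\{|\tilde c-c|,\|\tilde g-g\|,\|\tilde B-B\|\}.$$

Note that $\operatorname{dist}(\tilde M,M)\le\|\tilde M-M\|$. We call $M$ *$(\tau,\eta)$-fragile* if every symmetric $\tilde M$ with $\operatorname{dist}(\tilde M,M)\le\tau$ has a set $S$ of nonroot indices, possibly empty, such that $\tilde M_{SS}$ is positive definite and

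$$|(\tilde M/S)_{11}|\le\eta.$$

In the rest of §4, the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on any dimension.

LEMMA 4.3. *There are absolute constants $C_1\ge1$ and $\theta_0>0$ with the following property. Let*

$$0<\theta\le\theta_0,\qquad2\theta^4\le\tau\le3\theta^4,\qquad k=\lceil3\log_2(1/\theta)\rceil.$$

*If $M$ is $(\tau+2\theta^6,\eta)$-fragile and has $s\ge0$ nonroot indices, there is a $(\tau,C_1\theta\eta)$-fragile $M'$ with $(2k+1)s+k$ nonroot indices, whose blocks satisfy*

$$|c'|\le\tfrac12|c|+O(\theta^2),\qquad\|g'\|\le\tfrac12\|g\|+O(\theta),\qquad\|B'-I\|\le\|B-I\|+\theta^3.\tag{4.2}$$

*Proof.* Let $u_1,\dots,u_{2s}$ be the columns of the matrix $U$ in Theorem 4.2, and put

$$u_0=0,\qquad\beta_0=7C_0\theta,\qquad\beta_i=\beta\equiv6C_0\theta/\sqrt{2s}\quad(1\le i\le2s).$$

(If $s=0$, everything involving $i\ge1$ is omitted.) Introduce new indices $(i,j)$ for $0\le i\le2s$ and $1\le j\le k$. Let the vector $f$ and the matrix $W$ have rows

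$$f_{(i,j)}=2^{-j/2}\beta_i,\qquad W_{(i,j)}=2^{-j/2}\theta^3u_i^T.$$

Then $\|f\|^2\le85C_0^2\theta^2$. Also $W^TW=(1-2^{-k})\theta^6I$, so $\|W\|\le\theta^3$. With $t\in(0,\frac12]$ to be chosen below, define

$$M'=\begin{pmatrix}t^2c+c_*&(tg+g_*)^T&f^T\\tg+g_*&B&W^T\\f&W&I\end{pmatrix},\qquad c_*=40C_0^2\theta^2,\qquad g_*=\tfrac12\beta\theta^3\sum_{i\ge1}u_i.$$

Since $\|g_*\|\le3C_0\theta^4$, the bounds (4.2) hold.

Let $\operatorname{dist}(\tilde M',M')\le\tau$. Each of the nine blocks above is then perturbed by at most $\tau\le3\theta^4$ in norm. Write $\Delta c$ and $\Delta g$ for the perturbations of the $(1,1)$ and $(2,1)$ blocks.

*Choice of the new variables.* For a set $T$ of new indices, let $f_T$ and $W_T$ consist of the rows in $T$, and put $\sigma_i=\sum_{j:(i,j)\in T}2^{-j}$. Then

$$W_T^Tf_T=\beta\theta^3\sum_{i\ge1}\sigma_iu_i,\qquad f_T^Tf_T=\beta_0^2\sigma_0+\beta^2\sum_{i\ge1}\sigma_i.$$

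By choosing $T$, we can place each $\sigma_i$ independently within $2^{-k}\le\theta^3$ of any point of $[0,1]$.

Theorem 4.2 gives $\Delta g=\sum_{i\ge1}\alpha_iu_i$ with $|\alpha_i|\le3C_0\theta^4/\sqrt{2s}=\beta\theta^3/2$. For $i\ge1$, choose $\sigma_i$ within $\theta^3$ of $\frac12+\alpha_i/(\beta\theta^3)$. Then

$$\|g_*+\Delta g-W_T^Tf_T\|\le\beta\theta^6\sqrt{2s}=6C_0\theta^7.\tag{4.3}$$

Because $0\le\beta^2\sum_{i\ge1}\sigma_i\le36C_0^2\theta^2$, the number $c_*+\Delta c-\beta^2\sum_{i\ge1}\sigma_i$ lies in $[0,\beta_0^2]$. We may therefore choose $\sigma_0$, without affecting (4.3), so that

$$|c_*+\Delta c-f_T^Tf_T|\le49C_0^2\theta^5.\tag{4.4}$$

*Effect of the other errors.* Let $\tilde f_T$, $\tilde W_T$, and $J\equiv\tilde M'_{TT}$ be the perturbed blocks. For small $\theta_0$, $J$ is positive definite and $\|J^{-1}-I\|=O(\theta^4)$. From $\|f_T\|=O(\theta)$ and $\|W_T\|\le\theta^3$ we obtain

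$$\begin{aligned}
|\tilde f_T^TJ^{-1}\tilde f_T-f_T^Tf_T|&=O(\theta^5),\\
\|\tilde W_T^TJ^{-1}\tilde f_T-W_T^Tf_T\|&=O(\theta^5),\\
\|\tilde W_T^TJ^{-1}\tilde W_T\|&\le\frac{(\theta^3+3\theta^4)^2}{1-3\theta^4}\le2\theta^6.
\end{aligned}\tag{4.5}$$

Let $Z$ be the principal submatrix of $\tilde M'/T$ on the indices of $M$, with blocks $c_Z$, $g_Z$, and $B_Z$. By (4.3)–(4.5), there is an absolute constant $C_1\ge1$, independent of $t$ and $M$, such that

$$|c_Z-t^2c|\le C_1\theta^5,\qquad\|g_Z-tg\|\le C_1\theta^5,\qquad\|B_Z-B\|\le\tau+2\theta^6.\tag{4.6}$$

Thus the error in the root row has fallen from order $\theta^4$ to order $\theta^5$.

*Rescaling.* Require $\theta_0\le1/(4C_1)$ and set $t=(C_1\theta)^{1/2}$. Divide the root row and column of $Z$ by $t$ to obtain $\hat Z$. By (4.6), the three blocks of $\hat Z-M$ have norms at most $\theta^4$, $t\theta^4$, and $\tau+2\theta^6$. Since $M$ is fragile, there is a set $S$ for which $\hat Z_{SS}=Z_{SS}$ is positive definite and $|(\hat Z/S)_{11}|\le\eta$.

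The principal submatrix of $\tilde M'$ on $S\cup T$ is positive definite, because $J$ and its Schur complement $Z_{SS}$ are. The quotient formula for Schur complements gives

$$|(\tilde M'/(S\cup T))_{11}|=|(Z/S)_{11}|=t^2|(\hat Z/S)_{11}|\le C_1\theta\eta.\qquad∎$$

**4.3. Proof of Theorem 4.1.** Put $\theta=\epsilon^{1/4}$ and $\tau_j=3\theta^4-2j\theta^6$. The assumption on $r$ ensures that $\tau_j\ge2\theta^4$ for $j\le r$. The $1\times1$ zero matrix is $(\tau_0,3\epsilon)$-fragile, with $S$ empty. Applying Lemma 4.3 with $\tau=\tau_1,\dots,\tau_r$ in turn produces a matrix $H$ that is $(2\epsilon,\eta)$-fragile, where

$$\eta=3\epsilon(C_1\theta)^r.$$

Let $K=K(H)$.

Each application multiplies $s+\frac12$ by $2k+1$. The order of $K$ is therefore $((2k+1)^r+3)/2\le(2k+1)^r$, and for small $\epsilon$,

$$2k+1\le\tfrac32\log_2(1/\epsilon)+3\le2\log_2(1/\epsilon).$$

Larger orders are obtained by appending an identity block to $H$, which preserves fragility and the estimates below.

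By (4.2), the blocks of $H$ satisfy $|c|=O(\theta^2)$, $\|g\|=O(\theta)$, and $\|B-I\|\le r\theta^3\le\theta/2$. Hence $K$ is within $O(\theta)$ of the permutation matrix that exchanges indices 1 and $N$. For small $\epsilon_0$ we have $\|K\|\le2$ and $\kappa_2(K)\le2$, and $B$ is positive definite. If $H$ were positive semidefinite, every pivot of $H+2\epsilon I$ would be at least $2\epsilon>\eta$, contrary to fragility. So $K$ is almost convex.

Now let $\tilde K=K+E$ with $\|E\|\le\epsilon\|K\|\le2\epsilon$. Fragility supplies a set $S$ with $\tilde K_{SS}$ positive definite and $|(\tilde K/S)_{11}|\le\eta$. Since $\tilde K$ is also within $O(\theta)$ of the permutation matrix,

$$\|\tilde K\|=1+O(\theta),\qquad(\tilde K/S)_{N1}=\tilde K_{N1}-\tilde K_{NS}\tilde K_{SS}^{-1}\tilde K_{S1}=1+O(\theta).$$

For small $\epsilon_0$, Lemma 2.2 gives

$$\rho(\tilde K)\ge\frac1{4\epsilon(C_1\theta)^r}\ge\epsilon^{-1}(4C_1\theta)^{-r}.$$

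Finally, take $\epsilon_0$ so small that $4C_1\theta\le\theta^{4/5}=\epsilon^{1/5}$. This proves (4.1). ∎

For a statement in terms of $N$, fix $a>0$ and take $\epsilon=N^{-a}$ and $r=\lfloor\log N/\log(2a\log_2N)\rfloor$. The hypotheses of Theorem 4.1 hold when $N$ is large, and we obtain the following.

RESULT 4.1. *For each fixed $a>0$ and all large $N$, there is an almost convex KKT matrix $K$ of order $N$ with $\kappa_2(K)\le2$ such that every symmetric $E$ with $\|E\|\le N^{-a}\|K\|$ gives*

$$\rho(K+E)\ge N^{(a/5-o(1))\log N/\log\log N}.$$

*In particular, Result* 2.1 *does not extend to almost convex matrices with any bound polynomial in $N$ and $1/\epsilon$, even if $E$ may be dense.*

Each level gains a power of $\epsilon$ and multiplies the number of variables. A similar balance underlies the quasipolynomial rate of the differencing method for number partitioning [KK82].

## 5. What a scalar shift achieves.

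The usual device of shifting away from finitely many eigenvalues gives upper bounds for all symmetric matrices. The point to observe is that orderings of small width involve few distinct eigenvalues.

THEOREM 5.1. *Let $K\ne0$ be symmetric of order $N$, let $0<\epsilon\le1$ and $1\le w\le N$, and put $b=\sum_{j=0}^w\binom Nj$. There is a shift $\sigma\in[0,\epsilon\|K\|]$ such that*

$$\rho(K+\sigma I,P)\le8N^2b/\epsilon$$

*for every ordering $P$ of width at most $w$. For one prescribed ordering of any width, the same holds with $b=N$.*

*Proof.* Assume $\|K\|=1$. The principal submatrices obtained by deleting at most $w$ indices have at most $Nb$ eigenvalues in all. Put $\eta=\epsilon/(2Nb)$. The open intervals of radius $\eta$ about the negatives of these eigenvalues have total length at most $\epsilon$, so they do not cover $[0,\epsilon]$. Choose $\sigma$ in the uncovered part.

Let $P$ have width at most $w$. Each leading principal submatrix of $PKP^T$ is a direct sum of matrices $K_{CC}$, where $C$ runs over the connected components of its graph. Let $X$ be the set of vertices of the graph of $K$ that lie outside $C$ and are adjacent to it. Each vertex of $X$ comes after $C$, and is joined to the last vertex of $C$ by a path through $C$. Hence $|X|\le w$. Moreover, $K_{CC}$ is a direct summand of the submatrix obtained by deleting $X$ from $K$.

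It follows that every leading principal submatrix $M_j$ of $M\equiv P(K+\sigma I)P^T$ has $\|M_j^{-1}\|\le1/\eta$. Let $Y_j$ consist of the first $j$ columns of $M$, and let $l_i$ and $d_i$ be the columns of $L$ and the pivots. Then

$$\sum_{i\le j}d_il_il_i^T=Y_jM_j^{-1}Y_j^T.$$

Subtracting consecutive sums gives $|d_j|\|l_j\|^2\le2\|M\|^2/\eta$. Since $\|M\|\le2$,

$$\rho(K+\sigma I,P)\le\frac{\sum_j|d_j|\|l_j\|^2}{\|M\|}\le\frac{4N}\eta=\frac{8N^2b}\epsilon.$$

For one prescribed ordering, only the eigenvalues of its $N$ leading principal submatrices need be avoided. ∎

To compare this with §3, define

$$R(N,\epsilon)\equiv\sup_K\ \inf_E\ \max_P\ \rho(K+E,P).$$

Here $K$ ranges over nonzero symmetric matrices of order $N$, and $E$ over pattern-preserving matrices with $\|E\|\le\epsilon\|K\|$. Define $R_w(N,\epsilon)$ in the same way, using only orderings of width at most $w$ and matrices that have such an ordering.

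The proof of Theorem 3.2 is unaffected if an identity block is appended to $H$ and ordered last, so we may increase the order to any given $N$. Since $\|K\|\le4$, the theorem applies whenever $\epsilon\le h/256$. Taking $\mu=h$, $q=2$, and $\ell=\lfloor(N-1)/(k+1)\rfloor$ gives the first comparison.

RESULT 5.1. *If $k\ge2$, $N\ge k+2$, and $0<\epsilon\le2^{-k-13}$, then*

$$2^{(k-1)\lfloor(N-1)/(k+1)\rfloor}\le R(N,\epsilon)\le8N^22^N/\epsilon.$$

*Consequently, the lower and upper limits of $R(N,\epsilon)^{1/N}$ as $N\to\infty$ both tend to* 2 *as $\epsilon\to0$.*

Taking $\mu=h$, $k=1$, and $\ell=w-1$ gives the second.

RESULT 5.2. *If $w\ge2$, $q\equiv\lfloor(N-1)/(w-1)\rfloor\ge4$, and $0<\epsilon\le(64q)^{-2}$, then*

$$(q/2)^{w-1}\le R_w(N,\epsilon)\le8N^2(eN/w)^w/\epsilon.$$

For fixed $w$ and $\epsilon=(64N)^{-2}$, the worst-case growth thus lies between constant multiples of $N^{w-1}$ and $N^{w+4}$. In both results the lower bound comes from almost convex matrices with condition number below 100.

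## 6. Conclusions.

The analysis of Gill, Saunders, and Shinnerl allows one small regularization of a convex KKT matrix to serve for every ordering. We have shown that convexity cannot be replaced in this statement by good conditioning, correct inertia, and a single negative eigenvalue of the Hessian, even taken together. For small pattern-preserving regularizations the worst-case growth is exponential, with base tending to 2. For arbitrary symmetric regularizations it exceeds every polynomial in $N$ and $1/\epsilon$.

The lower bounds concern exact factors and the worst ordering. They do not say that a fill-reducing heuristic will select that ordering, and Theorem 5.1 gives polynomial growth if the shift is chosen after the ordering. They also depend on real arithmetic. For $\|K\|=1$, every principal submatrix of $K+\mathrm i\epsilon I$ has an inverse of norm at most $1/\epsilon$. Up to a scalar factor, that matrix has positive-definite Hermitian part and belongs to the class studied in [Mat92].

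For unrestricted regularizations a gap remains. The constant $\epsilon_0$ supplied by our proof is very small, so Theorem 4.1 is an asymptotic statement. We have not determined where the truth lies between the quasipolynomial lower bound of Result 4.1 and the upper bound $8N^22^N/\epsilon$.
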